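# Convex Minimization Over the Joint Numerical Range of Many Matrices: A Polynomial-Time Additive Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global minimization of a convex function $F$ over the joint numerical range of $d$ Hermitian or real symmetric matrices of order $n$. The number $d$ is unrestricted, and the range need not be convex. Suppose that the matrices have norm at most one and that $F$ is 1-Lipschitz in the maximum norm. We give a randomized algorithm that reaches additive accuracy $\varepsilon$ with $d^{O(1/\varepsilon^2)}\log n$ matrix-vector products. At fixed accuracy, its cost in real arithmetic is polynomial in $d$ and nearly linear in the size of the data. As a consequence, quadratic programs over the unit ball with any number of normalized nonconvex quadratic constraints can be solved in polynomial time, up to a fixed additive error in the objective and the constraints. The algorithm branches on the two leading eigenvectors of a semidefinite relaxation regularized by a determinant. Under the Gap Exponential Time Hypothesis, the exponent $1/\varepsilon^2$ is optimal up to a constant factor for real symmetric data. Corresponding bounds are proved for every $p$-norm with $p\ge2$.

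## 1 Introduction

Let $A_1,\dots,A_d$ be Hermitian matrices of order $n$ over $\mathbb F=\mathbb R$ or $\mathbb C$, with $n,d\ge2$. This paper concerns the problem

$$f_*=\min_{y\in W}F(y),\qquad W=\{\rho(x):x\in\mathbb F^n,\ \|x\|_2=1\},\qquad \rho(x)=[x^HA_1x,\dots,x^HA_dx]^T, \tag{1}$$

where $F:\mathbb R^d\to\mathbb R$ is convex. The set $W$ is the joint numerical range of the matrices.

Many quadratic problems have this form. With $F(y)=\|y\|_2$, the value $f_*$ is the Crawford number of a $d$-tuple. With $F(y)=\max_i y_i$, the problem contains multicast beamforming with $d$ receivers [2]. With $F(y)=\|y-b\|_\infty$, it asks for the best approximate solution of an arbitrary system of homogeneous quadratic equations on the sphere.

Lu [1] treated two complex Hermitian matrices. He characterized the global minimizers by a nonlinear eigenvector problem, and his experiments suggest that (1) then costs about as much as a linear eigenvalue problem. His characterization uses the convexity of $W$, and he proposed an extension to $d$-tuples under that assumption. For larger $d$, however, $W$ is generally not convex [3]. Semidefinite programming, which is exact for the classical Crawford number [4], then minimizes over the convex hull of $W$. The resulting error can be of the order of the matrix norms. For example, the three Pauli matrices have the unit sphere as their range.

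Existing guarantees without convexity mostly deteriorate with $d$. Rounding the relaxation gives ratios $O(\log d)$ for concentric ellipsoids [5] and $O(d)$ for complex multicast beamforming [6]. Algebraic methods take $n^{O(d^2)}$ operations [7] or $n^{O(d)}$ operations [8], and give polynomial algorithms for a fixed number of constraints [9]. Eigenvalue methods are available for two constraints [10], and the trust region problem can be solved in nearly linear time at fixed accuracy [11]. For unrestricted $d$, covering arguments give quasi-polynomial schemes for related problems [12, 13]. The closest polynomial result that we know concerns the furthest hyperplane problem, where all matrices have rank one. It can be solved in time $d^{O(1/\mu^2)}\operatorname{poly}(n)$, where $\mu$ is the optimal margin [14].

Our main result is a polynomial-time additive approximation scheme for (1), with no assumption on rank, definiteness or the shape of $W$. Fix $p\in[2,\infty]$ and assume

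$$|F(y)-F(y')|\le\|y-y'\|_p,\qquad \sigma\ \ge\ \sigma_p:=\max_{\|x\|_2=1}\Big\|\big(\|A_1x\|_2,\dots,\|A_dx\|_2\big)\Big\|_p, \tag{2}$$

where $\sigma>0$ is known. In particular, $\sigma_\infty=\max_i\|A_i\|_2$ and $\sigma_2=\|\sum_iA_i^2\|_2^{1/2}$. For $0<\varepsilon\le1$, call a unit vector $x$ an *$\varepsilon$-minimizer* if

$$F(\rho(x))\le f_*+\varepsilon\sigma .$$

Let $N\ge n+d$ bound the cost of evaluating $\rho(x)$ or a product $(\sum_iu_iA_i)x$. For sparse matrices, $N$ is of the order of $n+d$ plus the number of nonzero entries. Theorem 2 finds an $\varepsilon$-minimizer, with probability at least $2/3$, in

$$d^{O(1/\varepsilon^2)}N\log n\quad\text{operations if }p=\infty,\qquad 2^{O(1/\varepsilon^2)}N\log n\quad\text{operations if }p=2 .$$

These bounds count real arithmetic and evaluations of $F$ and its subgradients. Theorem 3 shows that, for real data and under the Gap Exponential Time Hypothesis, neither exponent can be improved by more than a constant factor. To our knowledge, no polynomial bound at fixed accuracy was previously known for general matrices and unrestricted $d$.

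The method rests on two facts. A solution of the semidefinite relaxation can be rounded accurately as soon as its *second* eigenvalue is small, whatever its rank. If that eigenvalue is large, a three-way branching increases a bounded potential by a fixed amount. Eigenvector branching is an established device in global optimization [15, 16]. Our potential is suggested by the entropy arguments in correlation rounding and measure decomposition [17, 18], and by the volume argument for inscribed ellipsoids [19]. The new point is that a shifted determinant bounds the depth of the branching independently of $n$.

Section 2 treats rounding, and Section 3 develops the search. Section 4 implements it with eigenvector computations and proves the complexity bound. Section 5 applies it to quadratically constrained problems. Section 6 gives the lower bounds, and Section 7 concludes.

**Notation.** We write $t_+=\max\{t,0\}$, and $\log$ is the natural logarithm. The eigenvalues of a symmetric matrix are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Constants in $O(\cdot)$ are absolute unless a parameter is declared fixed. The substitution

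$$x\mapsto\begin{bmatrix}\operatorname{Re}x\\ \operatorname{Im}x\end{bmatrix},\qquad A_i\mapsto\begin{bmatrix}\operatorname{Re}A_i&-\operatorname{Im}A_i\\ \operatorname{Im}A_i&\operatorname{Re}A_i\end{bmatrix}$$

preserves $\|x\|_2$, $\rho(x)$ and $\|A_ix\|_2$. We therefore work over $\mathbb R$ from now on.

## 2 Relaxation and the second eigenvalue

Define

$$\mathcal S=\{X=X^T\succeq0:\operatorname{tr}X=1\},\qquad \mathcal A(X)=[\operatorname{tr}(A_1X),\dots,\operatorname{tr}(A_dX)]^T .$$

Then $\rho(x)=\mathcal A(xx^T)$, and $\mathcal A(\mathcal S)$ is the convex hull of $W$. Since $|x^TA_ix|\le\|A_ix\|_2$ for a unit vector $x$, we have

$$\|\mathcal A(X)\|_p\le\sigma_p\qquad\text{for all }X\in\mathcal S. \tag{3}$$

The following lemma bounds the distance from $\mathcal A(X)$ to $W$. It uses random signs, as in [5], and the standard decoupling argument [20, Ch. 6]. We arrange the decoupling so that $\lambda_1(X)$ does not enter the bound.

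**Lemma 1.** *Let $2\le p<\infty$, and let $X=\sum_{j=1}^r\lambda_jv_jv_j^T\in\mathcal S$ be a spectral decomposition. For independent uniform signs $\xi_j$, put*

$$x=\sum_{j=1}^r\xi_j\sqrt{\lambda_j}\,v_j. \tag{4}$$

*Then $\|x\|_2=1$, and*

$$\big(\mathbb E\|\rho(x)-\mathcal A(X)\|_p^p\big)^{1/p}\le4\sigma_p\sqrt{p\,\lambda_2(X)} .$$

*Proof.* Orthonormality gives $\|x\|_2^2=\operatorname{tr}X=1$. Let $I$ be a uniformly random subset of $\{2,\dots,r\}$, and let $J=\{1,\dots,r\}\setminus I$. Write $x_I$ and $x_J$ for the corresponding parts of (4). Any two distinct indices are separated by $(I,J)$ with probability $1/2$, also when one of them is $1$. Hence

$$x^TA_ix-\operatorname{tr}(A_iX)=2\sum_{j<k}\xi_j\xi_k\sqrt{\lambda_j\lambda_k}\,v_j^TA_iv_k=4\,\mathbb E_I\big[x_I^TA_ix_J\big]. \tag{5}$$

Condition on $I$ and on the signs indexed by $J$. Khintchine's inequality, $\mathbb E|\sum_j\xi_ja_j|^p\le(p\sum_ja_j^2)^{p/2}$, gives

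$$\mathbb E|x_I^TA_ix_J|^p\le\Big(p\sum_{j\in I}\lambda_j(v_j^TA_ix_J)^2\Big)^{p/2}\le(p\lambda_2)^{p/2}\|A_ix_J\|_2^p ,$$

because $1\notin I$. Since $\|x_J\|_2\le1$, the sum over $i$ is at most $(p\lambda_2)^{p/2}\sigma_p^p$. Applying Jensen's inequality to (5) completes the proof. □

It thus suffices to find a good $X\in\mathcal S$ with $\lambda_2(X)$ of order $\varepsilon^2/p$. This is still a nonconvex condition, and we enforce it by branching.

## 3 Branching guided by a determinant

In this section $2\le p<\infty$ and $\sigma=1$. The general case is reduced to this one in the proof of Theorem 2. We use the parameters

$$\theta=\frac\varepsilon5,\qquad \delta=\frac{\theta^2}{64p},\qquad \eta=\frac\delta{50}. \tag{6}$$

### 3.1 The branching step

Our regularizer is the convex function

$$R(X)=1-\delta\log\det(I+X/\delta),\qquad X\in\mathcal S .$$

For $t\ge0$ we have $0\le\delta\log(1+t/\delta)\le t$. Therefore, in every dimension,

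$$0\le R(X)\le1. \tag{7}$$

Suppose that $X_0\in\mathcal S$ has leading eigenpairs $(\lambda_1,v_1)$ and $(\lambda_2,v_2)$, with $\lambda_2>4\delta$. For $j=1,2,3$, define

$$V=\Big[\frac{v_1}{\sqrt{\lambda_1}},\ \frac{v_2}{\sqrt{\lambda_2}}\Big],\qquad a_j=\begin{bmatrix}\cos(j\pi/3)\\ \sin(j\pi/3)\end{bmatrix},\qquad C_j=V(4a_ja_j^T-I_2)V^T. \tag{8}$$

Every vector satisfies one of the inequalities $x^TC_jx\le0$, whereas $X_0$ violates all three of their relaxations. Penalizing any one of them raises the regularized minimum.

**Lemma 2.** *Let $h$ be a continuous function on $\mathcal S$ such that $h-R$ is convex, and put $h_*=\min_{\mathcal S}h$. Suppose that $X_0\in\mathcal S$ satisfies $h(X_0)\le h_*+\eta$ and $\lambda_2(X_0)>4\delta$. Then the matrices (8) have the following properties.*

*(a) For every $x\in\mathbb R^n$, there is a $j$ with $x^TC_jx\le0$.*

*(b) For every $j$ and every $X\in\mathcal S$,*

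$$h(X)+\delta\,(\operatorname{tr}C_jX)_+\ge h_*+\eta .$$

*Proof.* (a) Put $w=V^Tx\in\mathbb R^2$. We may assume $w\ne0$. One of the three lines spanned by the $a_j$ makes an angle of at most $\pi/6$ with the line $w^\perp$. For this $j$,

$$x^TC_jx=4(a_j^Tw)^2-\|w\|_2^2\le0 .$$

(b) Let $t_1,\dots,t_n>0$ be the eigenvalues of $(X_0+\delta I)^{-1}(X+\delta I)$, and put $Z=(X+X_0)/2$. By the convexity of $h-R$,

$$h(X)+h(X_0)-2h(Z)\ \ge\ R(X)+R(X_0)-2R(Z)=\delta\sum_{k=1}^n\log\frac{(1+t_k)^2}{4t_k}.$$

Using $h(Z)\ge h_*$ and $h(X_0)\le h_*+\eta$, we obtain

$$h(X)\ge h_*-\eta+\delta\sum_{k=1}^n\log\frac{(1+t_k)^2}{4t_k}. \tag{9}$$

Every term in the sum is nonnegative. If some $t_k$ lies outside $[2/3,3/2]$, its term is at least $\log(25/24)\ge1/25$. Since $\delta/25=2\eta$, the claim follows.

Otherwise,

$$\tfrac23X_0-\tfrac\delta3I\preceq X\preceq\tfrac32X_0+\tfrac\delta2I .$$

We have $V^TX_0V=I_2$ and $\delta V^TV\preceq\frac14I_2$. Hence

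$$\tfrac7{12}I_2\preceq V^TXV\preceq\tfrac{13}8I_2 .$$

The matrix $4a_ja_j^T-I_2$ has eigenvalues $3$ and $-1$, so

$$\operatorname{tr}C_jX\ge3\cdot\tfrac7{12}-\tfrac{13}8=\tfrac18 .$$

The penalty is therefore at least $\delta/8>2\eta$, while (9) gives $h(X)\ge h_*-\eta$. □

The size of the increase matters. An eigenvalue of order $\delta$ yields a gain of order $\delta$, out of a total of at most one in (7). The same argument with the squared Frobenius norm would give a gain of order only $\delta^2$. With the von Neumann entropy, the total would be $\log n$.

### 3.2 The search

For a trial value $\tau$ of the minimum, define

$$h_\tau(X)=R(X)+\theta^{-1}\big(F(\mathcal A(X))-\tau\big)_+ .$$

A node of the search consists of a convex function $h$ on $\mathcal S$ and a depth $\ell$. The function is $h_\tau$ plus $\ell$ penalties from Lemma 2.

---

**Algorithm 1** Global search for (1)

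**Input:** $A_1,\dots,A_d$, $F$, the parameters (6), and any unit vector $x_0$.

**Output:** A unit vector.

1. For each $\tau=F(\rho(x_0))-k\theta$ with $k=0,\dots,\lfloor2/\theta\rfloor$, create a root $(h_\tau,0)$.
2. While an unprocessed node $(h,\ell)$ remains, process it by steps 3–6.
3. Compute $X\in\mathcal S$ with $h(X)\le\min_{\mathcal S}h+\eta$.
4. If $h(X)>1+\eta$, discard the node.
5. Otherwise, if $\lambda_2(X)\le4\delta$, *accept* $X$ and record a random vector (4).
6. Otherwise, if $(\ell+1)\eta\le1$, form (8) from $X$ and create the three nodes $\big(h+\delta(\operatorname{tr}C_j\,\cdot\,)_+,\ \ell+1\big)$.
7. Among $x_0$ and the recorded vectors, return one with the smallest value of $F\circ\rho$.

---

**Theorem 1** (Global convergence). *Let $F$ be convex, and let (2) hold with $2\le p<\infty$ and $\sigma=1$. Algorithm 1 processes at most $\exp(O(p/\varepsilon^2))$ nodes. If step 3 always meets its tolerance, then the tree of every root with $\tau\ge f_*$ contains an accepted matrix, and the output is an $\varepsilon$-minimizer with probability at least $3/4$.*

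*Proof.* There are $O(1/\varepsilon)$ ternary trees, each of depth at most $1/\eta=O(p/\varepsilon^2)$. This gives the node count.

Let $x_*$ be a global minimizer, and consider a root with $\tau\ge f_*$. Call a node $(h,\ell)$ *good* if

$$h(x_*x_*^T)\le1\qquad\text{and}\qquad\min_{\mathcal S}h\ge\ell\eta .$$

The root is good by (7). A good node satisfies $\ell\eta\le\min_{\mathcal S}h\le1$, so it is not discarded in step 4.

Suppose that its matrix is not accepted. By Lemma 2(a), one of the three penalties vanishes at $x_*x_*^T$. By Lemma 2(b), the corresponding child is good. In particular $(\ell+1)\eta\le1$, so step 6 creates that child. The tree is finite, and hence some good node has its matrix accepted.

By (2) and (3), $0\le F(\rho(x_0))-f_*\le2$. Thus one of the roots has $f_*\le\tau<f_*+\theta$. Let $X$ be an accepted matrix in its tree. All terms of $h$ are nonnegative and $h(X)\le1+\eta\le2$, so

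$$F(\mathcal A(X))\le\tau+2\theta\le f_*+3\theta .$$

The bound in Lemma 1 is at most $4\sqrt{4p\delta}=\theta$. By Markov's inequality, the recorded vector satisfies $\|\rho(x)-\mathcal A(X)\|_p\le2\theta$ with probability at least $1-2^{-p}\ge3/4$. On this event, $F(\rho(x))\le f_*+5\theta=f_*+\varepsilon$. □

The search also gives lower bounds on $f_*$. If the node problems meet their tolerance and the tree for $\tau$ contains no accepted matrix, then $f_*>\tau$. This takes the place of the smallest-eigenvalue certificate of [1] when $W$ is not convex.

## 4 Implementation by eigenvector computations

We now carry out step 3 without forming a dense matrix of order $n$. We work in exact real arithmetic with elementary functions and random sampling. As is customary, a dense symmetric eigenvalue problem of order $r$ is charged $O(r^3)$ operations. The orders $r$ that occur are bounded independently of $n$. The function $F$ is accessed through an oracle that returns its value and a subgradient.

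The iteration below is a variant of the projection-free subgradient method of Asgari and Neely [21]. As in Hazan's method [22], each step adds one approximate eigenvector to a solution of low rank. We keep the assumptions of Section 3.

Equip pairs $(y,Y)$, where $y\in\mathbb R^d$ and $Y$ is symmetric, with the inner product $y^Ty'+\operatorname{tr}(YY')$. By (3), the pair $z(X)=(\mathcal A(X),X)$ satisfies

$$\|z(X)\|\le D:=(1+d^{1-2/p})^{1/2}\qquad\text{for }X\in\mathcal S .$$

Put $\psi(t)=t_+-\delta\log(1+t_+/\delta)$. A node function can be written on $\mathcal S$ as $h(X)=G(z(X))$, where

$$G(y,Y)=\theta^{-1}(F(y)-\tau)_++\operatorname{tr}\psi(Y)+\delta\sum_C(\operatorname{tr}CY)_+ .$$

The sum runs over the at most $1/\eta$ branching matrices on the path to the node.

The function $\psi$ is convex and continuously differentiable, with $|\psi'(t)|\le|t|/\delta$. Thus $\operatorname{tr}\psi(Y)$ is convex with gradient $\psi'(Y)$; see [23]. Also, (8) gives $\delta\|C\|_F\le\sqrt{10}/4<1$. It follows that $G$ is convex, and that its subgradients on the ball of radius $D$ have norm at most

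$$L:=\frac1\theta+\frac D\delta+\frac1\eta .$$

Let $\Pi_a$ denote the projection onto the ball of radius $a$ about zero, which is a rescaling.

---

**Algorithm 2** Eigenvector iteration for one node

1. Set $T=\lceil(8DL/\eta)^2\rceil$, $\alpha=D/(2L\sqrt T)$, $\beta=L/(2D\sqrt T)$, and $s_1=w_1=(0,0)$.
2. For $t=1,\dots,T$, perform steps 3–6.
3. Write $w_t=(u,U)$, and let $H_t=\sum_iu_iA_i+U$.
4. Compute a unit vector $x_t$ with $x_t^TH_tx_t\le\lambda_{\min}(H_t)+\eta/2$.
5. Set $z_t=z(x_tx_t^T)$, and compute a subgradient $g_t$ of $G$ at $s_t$ term by term.
6. Set $s_{t+1}=\Pi_D\big(s_t-\alpha(g_t-w_t)\big)$ and $w_{t+1}=\Pi_L\big(w_t+\beta(z_t-s_t)\big)$.
7. Return $\overline X=T^{-1}\sum_tx_tx_t^T$ in factored form.

---

**Lemma 3.** *If step 4 always meets its tolerance, then $h(\overline X)\le\min_{\mathcal S}h+\eta$.*

*Proof.* Let $X_*$ minimize $h$, put $z_*=z(X_*)$, and let $\|w\|\le L$. Projections are nonexpansive, $\|g_t-w_t\|\le2L$, and $\|z_t-s_t\|\le2D$. Expanding $\|s_{t+1}-z_*\|^2$ and $\|w_{t+1}-w\|^2$ and telescoping therefore gives

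$$\sum_t\langle g_t-w_t,s_t-z_*\rangle\le\frac{D^2}{2\alpha}+2\alpha TL^2=2DL\sqrt T,$$

$$\sum_t\langle w-w_t,z_t-s_t\rangle\le\frac{L^2}{2\beta}+2\beta TD^2=2DL\sqrt T.$$

Since $\langle w_t,z(X)\rangle=\operatorname{tr}(H_tX)$, step 4 gives

$$\sum_t\langle w_t,z_t-z_*\rangle\le T\eta/2 .$$

When the three inequalities are added, all terms containing $w_t$ cancel. Let $\bar s$ and $\bar z=z(\overline X)$ be the averages of $s_t$ and $z_t$. Dividing by $T$ and using the convexity of $G$, we get

$$G(\bar s)-G(z_*)+\langle w,\bar z-\bar s\rangle\le\frac{4DL}{\sqrt T}+\frac\eta2\le\eta .$$

Choose $w\in\partial G(\bar z)$. Then $G(\bar z)\le G(\bar s)+\langle w,\bar z-\bar s\rangle$, which proves the claim. □

We can now prove the main result.

**Theorem 2** (Approximation scheme). *Let $A_1,\dots,A_d$ be real symmetric or complex Hermitian. Let $F$ be convex, and let (2) hold for some $p\in[2,\infty]$ and a known $\sigma$. For $0<\varepsilon\le1$, put*

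$$\bar p=\min\{p,\max\{2,\log d\}\},\qquad K=d^{1-2/p}\exp(\bar p/\varepsilon^2).$$

*In the arithmetic model above, a randomized algorithm returns an $\varepsilon$-minimizer of (1) with probability at least $2/3$. It uses $K^{O(1)}$ oracle calls and evaluations of $\rho$, $K^{O(1)}\log n$ products $(\sum_iu_iA_i)x$, and $K^{O(1)}N\log n$ operations in total.*

*In particular, $K^{O(1)}=d^{O(1/\varepsilon^2)}$ for $p=\infty$, and $K^{O(1)}=2^{O(1/\varepsilon^2)}$ for $p=2$.*

*Proof.* Suppose first that $\bar p<p$. Then $F$ is also 1-Lipschitz in the $\bar p$-norm, and $\sigma_{\bar p}\le d^{1/\bar p}\sigma_p\le e\sigma$. We may replace $(p,\sigma,\varepsilon)$ by $(\bar p,e\sigma,\varepsilon/e)$, which replaces $K$ by at most $K^{e^2}$. So assume $p=\bar p$. Replacing $A_i$ by $A_i/\sigma$ and $F(y)$ by $F(\sigma y)/\sigma$, we may also assume $\sigma=1$.

Run Algorithm 1, using Algorithm 2 for each node. The number of nodes and the quantities $D$, $L$, $1/\eta$ and $T$ are all at most $K^{O(1)}$.

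Consider one node. The range of $\psi'(Y)$ is contained in that of $Y$, since $\psi'(0)=0$. By induction, the matrix components of $s_t$, $w_t$, $g_t$ and $z_t$ have their ranges in the span of $x_1,\dots,x_t$ and the ranges of the branching matrices. This space has dimension at most $r=T+2/\eta=K^{O(1)}$.

We maintain an orthonormal basis of this space and store all these matrices in that basis. A product with $H_t$ then costs $O(N+nr)$. Apart from step 4, an iteration takes one oracle call and $O(N+nr+r^3)$ operations. Evaluating $h(\overline X)$, decomposing $\overline X$, and forming (4) or (8) take one further call and $K^{O(1)}N$ operations.

For step 4, note that $\|H_t\|_2\le LD$, because $x^TH_tx=\langle w_t,z(xx^T)\rangle$ for unit $x$. We apply the power method to $LD\,I-H_t$. For a positive semidefinite matrix and a uniformly random unit start, $O(\kappa^{-1}\log(n/\zeta))$ power steps give a Rayleigh quotient of at least $1-\kappa$ times the largest eigenvalue, with probability at least $1-\zeta$ [24]. The choice $\kappa=\eta/(4LD)$ meets the tolerance in step 4.

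Take $1/\zeta$ to be twelve times the bound on the total number of eigenvector computations. Each computation then needs $K^{O(1)}\log n$ products, and all of them succeed with probability at least $11/12$. The signs in (4) are independent of these computations. By Lemma 3 and Theorem 1, the overall probability of success is at least $\frac{11}{12}\cdot\frac34>\frac23$. □

Keeping the best of $k$ independent runs reduces the failure probability to $3^{-k}$. For $p=2$, the number of eigenvector computations depends on $\varepsilon$ alone. Thus the Crawford number of any $d$-tuple can be found to within a fixed fraction of $\|\sum_iA_i^2\|_2^{1/2}$ by solving a bounded number of linear eigenvalue problems approximately.

## 5 Extension to quadratically constrained problems

Consider the problem

$$q_*=\min\{q_0(x):\ q_1(x)\le0,\dots,q_m(x)\le0,\ \|x\|_2\le1\},\qquad q_i(x)=\begin{bmatrix}x\\1\end{bmatrix}^TB_i\begin{bmatrix}x\\1\end{bmatrix}, \tag{10}$$

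where $x\in\mathbb R^n$ and the $B_i$ are symmetric, possibly indefinite. Linear constraints are included, and an equation can be written as two inequalities. Here $N$ denotes $n+m$ plus the total number of nonzero entries of the $B_i$.

**Corollary 1.** *Suppose that (10) is feasible and that $\|B_i\|_2\le1$ for all $i$. For $0<\varepsilon\le1$, one can compute in $(m+2)^{O(1/\varepsilon^2)}N\log n$ operations a vector that, with probability at least $2/3$, satisfies*

$$\|x\|_2\le1,\qquad q_0(x)\le q_*+\varepsilon,\qquad q_i(x)\le\varepsilon\quad(i=1,\dots,m).$$

*Proof.* On unit vectors $(\xi,t,s)\in\mathbb R^n\times\mathbb R\times\mathbb R$, consider the $m+2$ quadratic forms

$$y_i=\begin{bmatrix}\xi\\t\end{bmatrix}^TB_i\begin{bmatrix}\xi\\t\end{bmatrix}\quad(0\le i\le m),\qquad y_{m+1}=t^2 .$$

Their matrices have norm at most one. For each $\nu$, the function

$$F_\nu(y)=\max\{y_0-\nu/2,\ y_1,\dots,y_m,\ |y_{m+1}-\tfrac12|\}$$

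is convex and 1-Lipschitz in the maximum norm.

Put $a=\varepsilon/12$. Since $|q_*|\le2$, a grid of $O(1/a)$ values contains some $\nu\in[q_*,q_*+a]$. For this $\nu$ and a solution $x_*$ of (10), the unit vector $\big(x_*,1,(1-\|x_*\|_2^2)^{1/2}\big)/\sqrt2$ gives $F_\nu=0$. Hence Theorem 2 finds, with probability at least $2/3$, a unit vector $(\xi,t,s)$ with $F_\nu\le a$. After a change of sign, $t\ge0$.

We then have $|\sqrt2\,t-1|\le2a$ and $\|\sqrt2\,\xi\|_2\le\sqrt{1+2a}\le1+a$. Let $x$ be the projection of $\sqrt2\,\xi$ onto the unit ball. The vectors $(x,1)$ and $\sqrt2(\xi,t)$ have norm at most $\sqrt2$, and their distance is at most $3a$. Therefore

$$|q_i(x)-2y_i|\le6\sqrt2\,a\le9a .$$

This gives $q_i(x)\le11a$ for $i\ge1$, and $q_0(x)\le\nu+11a\le q_*+\varepsilon$.

Run this procedure for every grid value. Among the vectors with $q_i(x)\le\varepsilon$ for all $i\ge1$, return one with the smallest objective value. □

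Exact feasibility can be restored when $q_1,\dots,q_m$ are convex and a point $\bar x$ in the ball is known with $q_i(\bar x)\le-\kappa<0$ for all $i\ge1$. The point $(\kappa x+\varepsilon\bar x)/(\kappa+\varepsilon)$ is then feasible. Since $q_0$ is $2\sqrt2$-Lipschitz on the ball, its objective value is at most $q_*+\varepsilon+6\varepsilon/\kappa$.

## 6 Optimality of the exponent

We use the Gap Exponential Time Hypothesis [25, 26] in its randomized form.

**Gap-ETH.** *There are constants $\gamma,c_0>0$ such that no randomized algorithm with bounded error can distinguish, in time $O(2^{c_0M})$, satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\gamma M$ clauses.*

We call formulas of the second kind *$\gamma$-unsatisfiable*. For a unit vector $x\in\mathbb R^n$, let $\omega(x)$ be the vector with entries $x_i^2-1/n$.

**Lemma 4.** *From a 3-CNF formula with $M$ clauses, one can construct in polynomial time a rational orthogonal projector $P$ of order $n=6M$ with the following properties.*

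*(a) If the formula is satisfiable, some unit vector $x$ has $Px=0$ and $\omega(x)=0$.*

*(b) If it is $\gamma$-unsatisfiable, every unit vector $x\in\mathbb R^n$ has $x^TPx+\|\omega(x)\|_1\ge\gamma/108$.*

*Proof.* See Appendix A. □

It remains to detect a large value of $\|\omega(x)\|_1$ with few quadratic forms of bounded norm.

**Theorem 3** (Lower bounds). *Assume Gap-ETH. There is a constant $c>0$ such that the following statements hold for randomized algorithms that find, with probability at least $2/3$, an $\varepsilon$-minimizer of (1) over $\mathbb R$, for rational symmetric matrices and $F(y)=\|y\|_p$.*

*(a) For $p=\infty$ and every sufficiently small fixed $\varepsilon$, no such algorithm runs in time $O((nd)^{c/\varepsilon^2})$.*

*(b) For every fixed $p\in[2,\infty)$, with $\varepsilon$ part of the input, no such algorithm runs in time $\exp(cp/\varepsilon^2)\operatorname{poly}(n,d)$.*

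*Proof.* Take $P$ from Lemma 4. Choose positive integers $b\le p$ and $k$ with $bk\ge n$. Divide the coordinates into $b$ blocks of length $k$, padding $\omega(x)$ with zeros if necessary.

Let $\mathcal G\subset\{\pm1\}^k$ be a multiset of size $O(k^2)$ whose uniform distribution has unbiased, 4-wise independent coordinates. It can be constructed in polynomial time [27]. For $g$ uniform in $\mathcal G$ and $v\in\mathbb R^k$, we have $\mathbb E(g^Tv)^2=\|v\|_2^2$ and $\mathbb E(g^Tv)^4\le3\|v\|_2^4$. Hölder's inequality gives

$$\mathbb E|g^Tv|\ge\frac{\|v\|_2}{\sqrt3}\ge\frac{\|v\|_1}{\sqrt{3k}}. \tag{11}$$

For each $t\in\{\pm1\}^b$ and $g\in\mathcal G$, let $s$ consist of the first $n$ entries of $t\otimes g$, and define

$$A_{t,g}=P+\operatorname{diag}(s)-\Big(\frac1n\sum_{i=1}^ns_i\Big)I .$$

There are $d=O(2^bk^2)$ such matrices, each of norm at most $3$. We can thus take $\sigma=3d^{1/p}$. If $\omega^{(1)},\dots,\omega^{(b)}$ are the blocks of $\omega(x)$, then

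$$x^TA_{t,g}x=x^TPx+\sum_{j=1}^bt_j\,g^T\omega^{(j)} .$$

For a satisfiable formula, Lemma 4(a) gives $f_*=0$.

Now suppose that the formula is $\gamma$-unsatisfiable. For each $g$, at least one of the $2^b$ choices of $t$ makes every term in the last sum nonnegative. By Jensen's inequality, (11) and Lemma 4(b),

$$d^{-1/p}\|\rho(x)\|_p\ \ge\ 2^{-b/p}\,\mathbb E_g\Big[x^TPx+\sum_j|g^T\omega^{(j)}|\Big]\ \ge\ \frac{\gamma}{216\sqrt{3k}} .$$

This also holds for $p=\infty$. Put $\gamma_1=\gamma/2400$. Then $f_*>2\gamma_1\sigma/\sqrt k$. Consequently, an $\varepsilon$-minimizer with $\varepsilon\le\gamma_1/\sqrt k$ distinguishes the two kinds of formulas.

For (a), take $k=\lfloor\gamma_1^2/\varepsilon^2\rfloor\ge\gamma_1^2/(2\varepsilon^2)$ and $b=\lceil n/k\rceil$. Constructing the instance and checking the answer take time $2^{6M/k}\operatorname{poly}(M)$, which is $O(2^{c_0M})$ for small $\varepsilon$. The assumed algorithm takes time $2^{12cM/\gamma_1^2}\operatorname{poly}(M)$.

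For (b), take $b=\lfloor p\rfloor$, $k=\lceil n/b\rceil$ and $\varepsilon=\gamma_1/\sqrt k$. Then $d$ is polynomial in $M$, and $p/\varepsilon^2\le(12M+p)/\gamma_1^2$. The assumed algorithm takes time $\exp(12cM/\gamma_1^2)\operatorname{poly}(M)$.

In both cases, $c=c_0\gamma_1^2/20$ contradicts Gap-ETH. □

Theorem 3 concerns bit complexity, whereas Theorem 2 counts arithmetic operations. The size of the search does not depend on this distinction, since Lemma 2 needs only approximate minimizers. For rational data and $F=\|\cdot\|_\infty$, for example, a node can be solved to accuracy $\eta/2$ by the ellipsoid method [28]. Its solution can then be replaced by a nearby matrix for which the $v_j$ and $\sqrt{\lambda_j}$ are rational, so that (4) is rational too. The nearly linear dependence on $N$ is claimed only in the arithmetic model.

## 7 Conclusions

At fixed additive accuracy, a Lipschitz convex function can be minimized globally over the joint numerical range of any number of matrices by polynomially many approximate eigenvector computations. Their number is bounded independently of $n$, and the range need not be convex. For normalized data in the maximum norm, the bound is $d^{O(1/\varepsilon^2)}$. Under Gap-ETH, this exponent is of the right order for real data.

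The constants in (6) have not been optimized, and the worst-case tree is far too large to enumerate in practice. Whether the pruning in Algorithm 1 makes it competitive on applications remains to be tested. Subspace iterations such as those of [1] are natural candidates for speeding up the node problems.

## A Proof of Lemma 4

We may assume that every clause has three literals, allowing repetitions. Introduce a real number $\alpha_v$ for each variable $v$, and one further real number $r$. Give each clause six coordinates $(l_1,l_2,l_3,r,s_1,s_2)$. Here $l_j=\alpha_v$ if the $j$th literal is $v$, and $l_j=-\alpha_v$ if it is the negation of $v$. The numbers $s_1,s_2$ belong to that clause alone and are subject to

$$l_1+l_2+l_3=r+s_1+s_2. \tag{12}$$

The vectors obtained in this way form a rational subspace $\mathcal L\subset\mathbb R^{6M}$. Let $P$ be the orthogonal projector onto $\mathcal L^\perp$.

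(a) Given a satisfying assignment, take $r=1$, and take $\alpha_v=1$ for true variables and $\alpha_v=-1$ for false ones. The left side of (12) is then $-1$, $1$ or $3$. Hence (12) can be met with $s_1,s_2\in\{\pm1\}$. Thus $\mathcal L$ contains a sign vector $z$, and $x=z/\sqrt n$ has the required properties.

(b) Let $z\in\{\pm1\}^n$ and $u\in\mathcal L$. Using the parameters of $u$, declare $v$ true exactly when $\alpha_vr>0$.

Suppose that $|u_i-z_i|<1/3$ on all six coordinates of some clause. The residual of $z$ in (12) is an even integer of modulus less than $2$, so it is zero. One of the three literal coordinates of $z$ must therefore equal its $r$-coordinate. Otherwise (12) would require $|s_1+s_2|=4$. Since $u$ and $z$ have the same signs on these six coordinates, the clause is satisfied.

Every violated clause thus contributes at least $1/9$ to $\|u-z\|_2^2$. Minimizing over $u\in\mathcal L$ gives

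$$\|Pz\|_2^2\ge\frac{\gamma M}9=\frac{\gamma n}{54}.$$

For a unit vector $x$, choose $z\in\{\pm1\}^n$ with $z_ix_i\ge0$ for all $i$. Then

$$\|x-z/\sqrt n\|_2^2=\sum_i\big(|x_i|-n^{-1/2}\big)^2\le\|\omega(x)\|_1 .$$

Consequently,

$$\frac\gamma{54}\le\frac{\|Pz\|_2^2}n\le2\,x^TPx+2\|\omega(x)\|_1,$$

which proves (b). □
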